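# Hyperparameter optimization with a random split

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularization constants are usually chosen by minimizing a hold-out loss. In the worst case this loss becomes steeper as the number of samples $N$ grows, which makes it harder to minimize. We show that splitting the data at random removes this effect for $\ell_2$-regularized logistic regression. For every dataset in the unit ball and a fixed number $s$ of hyperparameters, with high probability over the split, the hypergradient is at most $\mu^{-1/2}$ times logarithmic factors on the whole domain. Here $\mu\le1$ is a lower bound on the regularization constants. The bound needs no assumption on the distribution or the dimension, and it is optimal up to logarithms. Consequently, for a fixed domain and accuracy, the hold-out loss can be minimized globally in near-linear time. For arbitrary splits the same task requires time $N^{1+s/2-o(1)}$ under the Strong Exponential Time Hypothesis.

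## 1 Introduction

Fitting a regularized model involves two optimization problems. The inner one finds the model parameters and, for logistic regression, is convex and well understood. The outer one finds the regularization constants and is not convex. Practitioners solve it by trying a few values on a logarithmic grid, or by a local method such as HOAG (Pedregosa, 2016), which follows an approximate gradient of the hold-out loss. Both approaches rely on this loss varying slowly.

Existing theory gives little reason to expect that. Pedregosa proves that HOAG approaches stationarity, with a step size set by an unspecified smoothness constant, and lists the structure of solutions as an open problem. The usual estimates of such constants grow with the condition number of the inner problem. In his benchmarks the training loss is a sum over samples and the domain is fixed, so this condition number is of order $N$. The estimates therefore allow the best hyperparameters to lie in a well whose width shrinks polynomially with $N$.

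These estimates ignore one feature of the benchmarks: the data are split at random. We show that this feature alone excludes deep wells of such width. Our contributions are:

- A bound on the hypergradient under a random split, uniform over the domain and valid for every dataset. It improves the worst case by a factor $\sqrt N$, up to logarithms.
- A guarantee that polylogarithmically many inexact trainings find the global optimum to any fixed accuracy.
- Lower bounds showing that the hypergradient bound is sharp and that, under a standard hypothesis, no algorithm is comparably fast on arbitrary splits.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|x\|_M^2=x^TMx$, and $[N]=\{1,\dots,N\}$. The logistic loss is $\psi(t)=\log(1+e^{-t})$.

### 1.1 Problem setting

A dataset consists of features $a_i\in\mathbb R^p$ and labels $b_i=\pm1$, and we put $z_i=b_ia_i$. The index set $[N]$ is split into a train set $S$ of size $n$ and a test set $T$ of size $m$. Let $P_1,\dots,P_s$ be positive semidefinite matrices that sum to the identity, for example projections onto groups of features. With $\Lambda=\Lambda(\lambda)=\sum_je^{\lambda_j}P_j$, the problem is

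$$
\begin{aligned}
&\min_{\lambda\in\mathcal D}\ f(\lambda)=g(X(\lambda)),\qquad g(x)=\frac1m\sum_{i\in T}\psi(z_i^Tx),\\
&X(\lambda)=\arg\min_x\ h(x,\lambda),\qquad h(x,\lambda)=\sum_{i\in S}\psi(z_i^Tx)+x^T\Lambda x .
\end{aligned}\tag{HO}
$$

For $s=1$ this is the logistic regression problem of Pedregosa (2016), with the test loss averaged.

Let $H$ be the Hessian of $h(\cdot,\lambda)$ at $X=X(\lambda)$, so that $H\succeq2\Lambda$. Comparison with $x=0$ gives $\|X\|_\Lambda^2\le N$. Use primes for derivatives of $X,\Lambda,f$ along a direction in $[-1,1]^s$. Then $-\Lambda\preceq\Lambda',\Lambda''\preceq\Lambda$, and implicit differentiation gives

$$
HX'=-2\Lambda'X,\qquad \|X'\|_H\le\sqrt{2N},\qquad f'=\nabla g(X)^TX'. \tag{1}
$$

If $\Lambda\succeq\mu I$, it follows that $\|\nabla f\|_1\le\sqrt{N/\mu}$ for every split.

## 2 Global optimization with approximate training

The following procedure takes an accuracy $\varepsilon$, a box $\mathcal D$ of side $R$, and a bound $G$ on $\|\nabla f\|_1$.

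> **Algorithm 1.**
> 1. Divide $\mathcal D$ into $\lceil RG/\varepsilon\rceil^s$ equal cubes.
> 2. At the center $\lambda$ of each cube, find $x_\lambda$ with $\|x_\lambda-X(\lambda)\|\le\varepsilon/4$.
> 3. Return the center with the smallest $g(x_\lambda)$.

The procedure is standard, and its cost is decided by $G$. The bound from (1) leads to about $N^{s/2}$ trainings. We will replace this number by a power of $\log N$.

### 2.1 Related work

**Gradient-based methods.** Pedregosa (2016) analyzes implicit differentiation with inexact solves. Ghadimi and Wang (2018) obtain rates through a smoothness constant that is cubic in the inner condition number. These guarantees concern stationary points. Stephenson et al. (2021) show that cross-validation losses can have non-global local minima even for ridge regression.

**Regularization paths.** Shibagaki et al. (2015) and Ndiaye et al. (2019) construct grids with certified validation accuracy. Dong et al. (2025) approximate analytic paths at a cost polylogarithmic in $1/\varepsilon$, with problem-dependent constants. These analyses do not use the randomness of the split.

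**Generalization.** In the normalization (HO), uniform stability (Bousquet and Elisseeff, 2002) bounds the gap between train and test losses by $O(1/\mu)$, and Rademacher complexity bounds it by $O(1/\sqrt\mu)$. Neither bound tends to zero with $N$ or controls the derivative of the gap. Precise risk curves are known asymptotically for Gaussian designs (Salehi et al., 2019).

**Lower bounds.** Sharma (2026) proves weak NP-hardness for tuning the Lasso. Backurs et al. (2017) prove fine-grained lower bounds for training kernel methods.

**Techniques.** Our main proof builds on sample compression (Littlestone and Warmuth, 1986; Bousquet et al., 2020), Maurey's sampling argument (Pisier, 1981), and perceptron-based coverings (Zhang, 2002). The new step is a resampling argument that compresses only part of the model, since the whole model may have memorized the data. Our reduction uses repeated folding, as in Ben-Tal and Nemirovski (2001), and the splitting of variables of Williams (2005).

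## 3 Analysis

We make three assumptions.

- **(A1) Bounded features.** $\|z_i\|\le1$ for all $i$.
- **(A2) Box domain.** $\mathcal D=[\lambda_{\min},\lambda_{\max}]^s$. We set $R=\lambda_{\max}-\lambda_{\min}>0$ and $\mu=\min(1,e^{\lambda_{\min}})$.
- **(A3) Random split.** $S$ is uniform among subsets of size $n$, and $\min(n,m)\ge\beta N$.

The dataset is otherwise arbitrary. In particular, i.i.d. samples from any distribution on the unit ball are covered. A union bound extends the results to cross-validation with a fixed number of random folds.

Constants $C$ depend only on $\beta$. For a failure probability $\eta\in(0,1)$, put

$$
\ell=\log\frac{eN(1+R)}{\mu},\qquad \Gamma=\ell^{3/2}+\sqrt{s\ell+\log(1/\eta)} .
$$

The proofs for this section are in Appendix A.

**Theorem 1 (The hypergradient is bounded).** *With probability at least $1-\eta$, simultaneously for all $\lambda\in\mathcal D$,*

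$$
\|\nabla g(X(\lambda))\|_{H^{-1}}\le\frac{C\Gamma}{\sqrt{\mu N}},\qquad
\|\nabla f(\lambda)\|_1\le\frac{C\Gamma}{\sqrt\mu},\qquad
\|\nabla^2f(\lambda)\|\le\frac{C\Gamma\sqrt N}{\mu}.
$$

The first inequality bounds the $H$-norm of the solution of HOAG's linear system. The third supplies a valid constant $L$ for its step size $1/L$.

The idea is easiest to describe informally for the hinge loss. Samples with margin above one can change sets without changing the model, so they remain evenly divided between train and test. The whole dataset is also evenly divided. Hence so are the remaining samples, which carry the gradient.

The logistic loss has no flat part. However, (1) shows that the training samples whose margins move quickly have small total curvature. We flatten the loss on those samples only, and describe the resulting correction with few bits.

**Theorem 2 (Global optimization).** *Run Algorithm 1 with $G=C\Gamma/\sqrt\mu$. With probability at least $1-\eta$, its output satisfies $f(\hat\lambda)\le\min_{\mathcal D}f+\varepsilon$. For fixed $s,\mathcal D,\varepsilon,\beta$ and diagonal $P_j$, it can be implemented in*

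$$O\big(Np\,\log^{1+3s/2}N\big)$$

*arithmetic operations, with success probability at least $1-2/N$.*

Thus global tuning costs a polylogarithmic multiple of one training.

## 4 Worst-case instances

We now show that the rate in Theorem 1 is optimal and that (A3) is necessary. The proofs are in Appendix B.

**Theorem 3 (Sharpness).** *There are $c,\mu_0>0$ with the following property. Let $s=1$, $\mu\le\mu_0$, $\mathcal D=[\log\mu,1+\log\mu]$ and $n=m=N/2$. Among datasets satisfying (A1):*

*(a) there is one with $\max_{\mathcal D}|f'|\ge c/\sqrt\mu$ for at least half of the splits;*

*(b) there is one with $\max_{\mathcal D}|f'|\ge c\sqrt{N/\mu}$ for some split.*

The next result concerns all algorithms. It uses the randomized Strong Exponential Time Hypothesis, SETH (Impagliazzo and Paturi, 2001): for every $\delta>0$ there is $k$ such that $k$-SAT on $v$ variables has no bounded-error algorithm with running time $O(2^{(1-\delta)v})$.

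**Theorem 4 (Arbitrary splits).** *Fix $s$, $\mathcal D$ and $\delta>0$. Consider instances with (A1), diagonal $P_j$, and an arbitrary split with $n=m$. Under SETH, no algorithm finds $\hat\lambda\in\mathcal D$ with $f(\hat\lambda)\le\min_{\mathcal D}f+1$ in time $N^{1+s/2-\delta}\,\mathrm{poly}(p)$.*

Algorithm 1 with $G=\sqrt{N/\mu}$ attains this exponent. Under SETH, the optimal exponent of $N$ is therefore $1+s/2$ for arbitrary splits, while a random split reduces it to $1$.

## 5 Discussion and future work

Theorem 2 concerns the growth of the cost with $N$. Its **constants** include a factor $\mu^{-1-s/2}$, which is large on wide domains, and the grid remains exponential in $s$. We report no experiments.

We do not know whether the **logarithms** in Theorem 1 can be removed, or whether its Hessian bound is sharp.

The proof uses a single threshold to separate the two asymptotic slopes of $\psi$, one of which is zero. **Other losses**, such as multinomial or robust regression losses, need a further idea.

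## Appendix A. Analysis

Write $\alpha=-\psi'\in(0,1)$, and let $u_i=z_i^TX(\lambda)$ be the margin of sample $i$, whether train or test. We use

$$
\tfrac14e^{-|t|}\le\psi''(t)\le e^{-|t|},\qquad |\psi'''|\le\psi'',\qquad \alpha(t)=(1+e^{-t})\psi''(t), \tag{2}
$$

and the optimality condition

$$
\sum_{i\in S}\alpha(u_i)z_i=2\Lambda X. \tag{3}
$$

Put $\sigma_i=1/n$ for $i\in S$ and $\sigma_i=-1/m$ otherwise. In the lemmas, each index enters $S$ **independently** with probability $n/N$. The $\sigma_i$ are then independent and centered, so Hoeffding's inequality gives, for fixed $\omega\in[0,1]^N$,

$$
\mathbb P\Big(\Big|\sum_i\sigma_i\omega_i\Big|>t\Big)\le2e^{-\beta^2Nt^2/2}. \tag{4}
$$

**Lemma 1 (Sparse approximation).**

*(a) For every vector $v$ and $t>0$, there is a sum $\tilde v$ of at most $\|v\|^2/t^2$ terms $\pm tz_i$ with $\max_i|z_i^T(v-\tilde v)|\le t$.*

*(b) Let $k\ge1$ be an integer and $w=\sum_ic_iz_i$, where $c_i\ge0$ and $\sum_ic_i\le\mu k$. There is a sum $\tilde w$ of at most $k$ terms $\mu z_i$ with $\|w-\tilde w\|\le\mu\sqrt k$.*

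*Proof.* (a) Start with the residual $r=v$. While some $|z_i^Tr|>t$, subtract $t\,\mathrm{sign}(z_i^Tr)z_i$ from $r$. Each step lowers $\|r\|^2$ by at least $t^2$.

(b) Add $k$ independent vectors, each equal to $\mu z_i$ with probability $c_i/(\mu k)$ and to zero otherwise. The sum has mean $w$ and variance at most $\mu^2k$. ∎

For the next two lemmas, fix $\omega\in[0,1]^N$ with support $A$, an integer $k\ge1$, and $\eta\in(0,1)$. Call $\lambda\in\mathcal D$ *admissible* for $S$ if

$$\sum_{i\in S\cap A}\psi''(u_i)\le\mu k,$$

and put $\Delta=\sqrt{((k+s)\ell+\log(1/\eta))/N}$.

**Lemma 2 (Samples above a threshold are balanced).** *Fix $\tau\in\mathbb R$. With probability at least $1-\eta e^{-|\tau|}/4$, every admissible $\lambda$ has a set $Q$ such that*

$$
\{i\in A:u_i>\tau+2\}\subseteq Q\subseteq\{i\in A:u_i>\tau\} \tag{5}
$$

*and $\big|\sum_{i\in Q}\sigma_i\omega_i\big|\le C_0e^{|\tau|/2}\Delta$, where $C_0$ depends only on $\beta$.*

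*Proof.* Call $S$ bad if the conclusion fails. For each bad $S$, fix an admissible $\lambda$ at which it fails, and let $I=I(S)=\{i\in A:u_i>\tau\}$. With $K=\lceil30e^{|\tau|}k\rceil$, admissibility and (2) give

$$
\sum_{i\in S\cap I}\alpha(u_i)\le\mu K,\qquad \#\{i\in S\cap A:|u_i-\tau|\le2\}\le K. \tag{6}
$$

*Part (i): resampling.* Let $\pi_J(S)$ be the probability that a random train set agrees with $S$ on $J$. Write $S\to S'$ if $S'$ agrees with $S$ outside $I(S)$. Independence gives

$$\mathbb P(S)=\sum_{S':\,S\to S'}\mathbb P(S')\,\pi_{I(S)}(S).$$

Summing over bad $S$ and exchanging the sums,

$$
\mathbb P(\text{bad})\le\max_{S'}\sum_{S\text{ bad}:\ S\to S'}\pi_{I(S)}(S). \tag{7}
$$

*Part (ii): recovering the margins from $S'$.* Fix $S'$ and define the convex function

$$
\Phi(x)=\sum_{i\in S'\setminus A}\psi(z_i^Tx)+\sum_{i\in S'\cap A}\max\{\psi(z_i^Tx),\psi(\tau)\}.
$$

Take a bad $S$ with $S\to S'$, together with its $\lambda$, $X$ and $I$. The terms of $\Phi$ indexed by $I$ are constant near $X$. Every other term has $-\alpha(u_i)z_i$ as a subgradient at $X$. Since $S'\setminus I=S\setminus I$, equation (3) gives

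$$
w:=\sum_{i\in S\cap I}\alpha(u_i)z_i\ \in\ \partial\Phi(X)+2\Lambda X .
$$

By (6) and Lemma 1(b), choose a sum $\tilde w$ of at most $K$ terms $\mu z_i$ with $\|w-\tilde w\|\le\mu\sqrt K$.

Round each coordinate of $\lambda$ upward to a fixed grid of spacing $\gamma=\mu/(8N)$. Call the result $\tilde\lambda$, and put $\tilde\Lambda=\Lambda(\tilde\lambda)$ and $M=\tilde\Lambda-\Lambda$. Then $0\preceq M\preceq2\gamma\Lambda$ and $M\preceq\tilde\Lambda$, so

$$\|MX\|_{\tilde\Lambda^{-1}}^2\le X^TMX\le\mu/4 .$$

Let $\tilde x$ minimize $\Phi(x)+x^T\tilde\Lambda x-\tilde w^Tx$. This function has the subgradient $w-\tilde w+2MX$ at $X$. Strong convexity yields

$$
2\sqrt\mu\,\|X-\tilde x\|\le2\|X-\tilde x\|_{\tilde\Lambda}\le\|w-\tilde w+2MX\|_{\tilde\Lambda^{-1}}\le\sqrt{\mu K}+\sqrt\mu .
$$

Hence $\|X-\tilde x\|^2\le K$. By Lemma 1(a), adding at most $K$ terms $\pm z_i$ to $\tilde x$ produces $\hat x$ with $|z_i^T\hat x-u_i|\le1$ for all $i\in[N]$. Set

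$$
Q=\{i\in A:z_i^T\hat x>\tau+1\},\qquad Z=\{i\in A:\tau-1<z_i^T\hat x\le\tau+1\}.
$$

Then $Q$ satisfies (5) and $I\subseteq Q\cup Z$. Moreover $|S\cap Z|\le K$ by (6).

*Part (iii): counting.* Assign to $S$ a message consisting of $\tilde\lambda$, the terms of $\tilde w$, the terms of $\hat x-\tilde x$, and the set $S\cap Z$. The number of possible messages is at most

$$(2+8RN/\mu)^s(2N+1)^{3K}\le\exp\big(Ce^{|\tau|}(k+s)\ell\big).$$

Given $S'$, the message determines $\hat x$, $Q$ and $Z$. It also determines $S\setminus Q$, because $S$ agrees with $S'$ outside $Q\cup Z$. Distinct sets $S$ with the same message therefore have distinct restrictions to the same set $Q$.

Each of these sets is bad, so it satisfies $|\sum_Q\sigma_i\omega_i|>C_0e^{|\tau|/2}\Delta$. Also $\pi_{I(S)}(S)\le\pi_Q(S)$, since $Q\subseteq I(S)$. By (4), one message contributes at most

$$2\exp\big(-\beta^2C_0^2e^{|\tau|}N\Delta^2/2\big)$$

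to the sum in (7). For $C_0$ large enough, the total is at most $\eta e^{-|\tau|}/4$. ∎

**Lemma 3.** *With probability at least $1-\eta$, every admissible $\lambda$ satisfies*

$$
\Big|\sum_i\sigma_i\omega_i\alpha(u_i)\Big|+\Big|\sum_i\sigma_i\omega_i\psi''(u_i)\Big|\le C\Delta .
$$

*Proof.* With probability at least $1-\eta$, Lemma 2 holds for all integers $\tau$ and, by (4), $|\sum_i\sigma_i\omega_i|\le C\Delta$. For an admissible $\lambda$, define the nonincreasing functions

$$
U(\theta)=\frac1n\sum_{i\in S}\omega_i\mathbf 1\{u_i>\theta\},\qquad V(\theta)=\frac1m\sum_{i\notin S}\omega_i\mathbf 1\{u_i>\theta\}.
$$

Lemma 2 at $\tau=\lfloor\theta\rfloor+1$ and at $\tau=\lfloor\theta\rfloor-2$ gives

$$
U(\theta+3)-Ce^{|\theta|/2}\Delta\le V(\theta)\le U(\theta-3)+Ce^{|\theta|/2}\Delta .
$$

By (2), the number of $i\in S\cap A$ with $|u_i-\theta|\le3$ is at most

$$\min(N,4e^{|\theta|+3}k)\le Ce^{|\theta|/2}\sqrt{Nk}.$$

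Thus $|U(\theta)-V(\theta)|\le Ce^{|\theta|/2}\Delta$ for all real $\theta$. Finally,

$$
\sum_i\sigma_i\omega_i(1-\alpha(u_i))=\int(U-V)\psi''\,d\theta,\qquad
\sum_i\sigma_i\omega_i\psi''(u_i)=\int(U-V)\psi'''\,d\theta,
$$

and both kernels are bounded in absolute value by $e^{-|\theta|}$. ∎

**Proof of Theorem 1.** We first show that, with probability at least $1-\eta$, all $\lambda\in\mathcal D$ and all $v$ with $\|v\|_H^2\le\mu N$ satisfy

$$
\Big|\sum_i\sigma_i\alpha(u_i)\,z_i^Tv\Big|+\Big|\sum_i\sigma_i\psi''(u_i)\,|z_i^Tv|\Big|\le C\Gamma. \tag{8}
$$

*Part (i): decomposition by scale.* Such a $v$ has $\|v\|^2\le N$. Let $J=\lceil\log_2\sqrt N\rceil$. For $0\le j\le J$, let $v_j$ be given by Lemma 1(a) with $t=2^j$. It has at most $k_j=\lceil N/4^j\rceil$ terms. Define

$$\phi_j(i)=z_i^Tv_j\cdot\mathbf 1\{|z_i^Tv_j|>2^{j+1}\}.$$

Then $|\phi_j(i)-z_i^Tv|\le3\cdot2^j$, and $\phi_j(i)=0$ unless $|z_i^Tv|>2^j$. In particular $\phi_J=0$.

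For $j<J$, take the positive and negative parts of $\phi_j-\phi_{j+1}$ and of $|\phi_j|-|\phi_{j+1}|$, and divide them by $9\cdot2^j$. This gives four vectors $\omega\in[0,1]^N$. They belong to a family of at most $4(2N+1)^{2k_j}$ vectors that depends only on the dataset and on $j$. The support $A$ of each satisfies

$$\sum_{i\in S\cap A}\psi''(u_i)\le4^{-j}\|v\|_H^2\le\mu k_j ,$$

so $\lambda$ is admissible for it, with $k=k_j$.

Apply Lemma 3 to every member of the $j$-th family, for every $j<J$, with failure probability

$$\frac{\eta}{4J(N+1)(2N+1)^{2k_j}}.$$

The total failure probability is at most $\eta/(N+1)$. The event $|S|=n$ has probability at least $1/(N+1)$, because $n$ is the mode of $|S|$. Conditioning on it gives the distribution in (A3), with failure probability at most $\eta$.

Replacing $z_i^Tv$ by $\phi_0(i)$ changes each sum in (8) by at most $6$. Telescoping $\phi_0$ and $|\phi_0|$ bounds what remains by

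$$
C\sum_{j<J}2^j\sqrt{\frac{(k_j+s)\ell+\log(1/\eta)}N}
\le C\Big(J\sqrt\ell+\sqrt{s\ell+\log(1/\eta)}\Big)\le C\Gamma .
$$

This proves (8).

*Part (ii): the derivatives.* The training parts of the two sums in (8) are bounded. Indeed, by (3) and Cauchy–Schwarz,

$$
\frac1n\Big|\sum_{i\in S}\alpha(u_i)z_i^Tv\Big|=\frac2n|X^T\Lambda v|\le C,\qquad
\frac1n\sum_{i\in S}\psi''(u_i)|z_i^Tv|\le\frac{\|v\|_H}{\sqrt n}\le C .
$$

By homogeneity, every vector $v$ therefore satisfies

$$
|\nabla g(X)^Tv|+\frac1m\sum_{i\in T}\psi''(u_i)|z_i^Tv|\le\frac{C\Gamma}{\sqrt{\mu N}}\|v\|_H. \tag{9}
$$

This gives the first inequality of the theorem. Taking $v=X'$ and using (1) gives the second.

For the third, put $q=H^{-1}\nabla g(X)$ and differentiate (1):

$$
f''=\frac1m\sum_{i\in T}\psi''(u_i)(z_i^TX')^2-\sum_{i\in S}\psi'''(u_i)(z_i^Tq)(z_i^TX')^2-4q^T\Lambda'X'-2q^T\Lambda''X .
$$

Since $\|X'\|\le\sqrt{N/\mu}$, inequality (9) bounds the first term by $C\Gamma\sqrt N/\mu$. The second is at most $\|q\|\,\|X'\|_H^2\le C\Gamma\sqrt N/\mu$ in absolute value. The last two are at most $C\sqrt N\|q\|_H\le C\Gamma/\sqrt\mu$. These bounds hold along every direction in $[-1,1]^s$, hence along every unit vector. ∎

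**Proof of Theorem 2.** Some center is within $\varepsilon/(2G)$ of a global minimizer in the maximum norm. On the event of Theorem 1, its loss exceeds the minimum by at most $\varepsilon/2$. Since $g$ is 1-Lipschitz, comparing the inexact values costs at most another $\varepsilon/2$.

For the running time, take $\eta=1/N$. There are then $O(\log^{3s/2}N)$ centers. Consider an average of $n$ convex $L_0$-smooth functions plus a $\mu_0$-strongly convex regularizer. Prox-SVRG halves its expected objective gap with $O(n+L_0/\mu_0)$ sample gradients and proximal steps (Xiao and Zhang, 2014). For $h/n$ we have $L_0=1/4$ and $\mu_0=2\mu/n$, and each step costs $O(p)$.

The initial gap in $h$ is at most $N$, and a gap of $\mu\varepsilon^2/16$ ensures the required tolerance. By Markov's inequality, $O(\log N)$ halvings achieve this at all centers with probability at least $1-1/N$. ∎

## Appendix B. Worst-case instances

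Notation introduced in each proof below is local to it.

**Proof of Theorem 3.** (a) Let $U=\sqrt{N/\mu}$. Take $N/2$ copies of $e_0/U$, and $N/2$ *probes*

$$z_i=\frac{e_i}2-\frac{e_0}{100\sqrt N},\qquad 1\le i\le N/2.$$

Let $\theta N$ be the number of copies of $e_0/U$ in the train set. This is also the number of probes in the test set. By symmetry, $\theta\in[1/4,1/2]$ for at least half of the splits. Fix such a split.

Put $v=X_0/U$, where $X_0$ is the coordinate of $X$ along $e_0$, and $\rho=e^\lambda/\mu\in[1,e]$. Let $a$ be the common value of $\alpha(u_i)$ on the training probes, with $a=0$ if there are none. Stationarity in $X_0$ reads

$$2\rho v=\theta\alpha(v)-E,\qquad 0\le E\le\frac{a}{200\sqrt\mu}.$$

In particular $v\le1/8$. A training probe has margin $a/(8\rho\mu)-v/(100\sqrt\mu)$. If $a>\sqrt\mu$, this margin exceeds $1/(25\sqrt\mu)$, which forces $a<\sqrt\mu$ for small $\mu$. Hence $a\le\sqrt\mu$, so $E\le1/200$ and $v>0$.

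At $\rho=1$ we get $v\ge0.23\,\theta-0.0025$, and at $\rho=e$ we get $v\le0.1\,\theta$. So $v$ drops by at least $0.03$ across $\mathcal D$.

A test probe has margin $-v/(100\sqrt\mu)$. Therefore $f=\theta v/(50\sqrt\mu)+O(1)$, and the mean value theorem gives the claim.

(b) Train on $N/2$ copies of $e_0/U$ and test on $N/2$ copies of $-e_0$. The same equation holds with $\theta=1/2$ and $E=0$, and now $f=Uv+O(1)$. ∎

**Proof of Theorem 4.** Constants depend on $s$ and $\mathcal D$. Take a CNF formula with $q$ clauses and, after padding, $(s+2)d$ variables. Call $sd$ of them *scanned*, indexed by $(j,i)\in[s]\times[d]$, and call the other $2d$ *listed*. We write poly for a polynomial in $d$ and $q$.

The model has coordinates $\xi_0,\dots,\xi_s$ and one coordinate $y_g$ for each gate $g$ of a circuit. For $j\ge1$, $\xi_j$ is penalized by $\lambda_j$. All other coordinates are penalized by $\lambda_1$. We identify a sample $z$ with the linear form $z^Tx$. Integers $B$ and $U$ are chosen later, in that order.

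*Part (i): inputs.* Let $\varphi(t)$ solve $2e^t\varphi=\alpha(\varphi)$. It is strictly decreasing. Fix rationals $\theta_1<\theta_2$ strictly between $\varphi(\lambda_{\max})/\log2$ and $\varphi(\lambda_{\min})/\log2$. Define the forms

$$
v_j=\xi_j/U,\qquad \Delta=Bv_0,\qquad t_j=2^{d+1}B\,\frac{v_j-\theta_1v_0}{\theta_2-\theta_1}.
$$

Put in the train set $U^2$ copies of $v_j$ for each $j\ge1$, together with $2MU^2$ copies of $v_0$ and $MU^2$ copies of $-v_0$. Stationarity reads

$$
2e^{\lambda_j}v_j=\alpha(v_j)+r_j,\qquad 2e^{\lambda_1}v_0=M(3\alpha(v_0)-1)+r_0,
$$

where $-Ur_j$ is the derivative in $\xi_j$ of the losses of all other samples. By monotonicity, $v_j\to\varphi(\lambda_j)$ and $v_0\to\log2$ uniformly on $\mathcal D$ as $r\to0$ and $M\to\infty$. We can thus fix constants $M$ and $r_*>0$ such that $\max_j|r_j|\le r_*$ implies

$$
\begin{gathered}
B/2\le\Delta\le B,\qquad |t_j|\le C2^dB,\\
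t_j\ge2^{d+1}\Delta\ \text{ if }\lambda_j=\lambda_{\min},\qquad t_j\le0\ \text{ if }\lambda_j=\lambda_{\max}.
\end{gathered}\tag{10}
$$

*Part (ii): the circuit.* Each gate $g$ is the maximum of $K_g$ linear forms $L_{g,k}$ in the inputs and earlier gates. For each $j$, and for $i=d,\dots,1$, use the gates

$$
\begin{gathered}
p_j=\max(0,t_j),\qquad w_{j,d}=\max(0,2^{d+1}\Delta-p_j),\\
w_{j,i-1}=|w_{j,i}-2^i\Delta|,\qquad w'_{j,i-1}=|w_{j,i}-(2^i+1)\Delta| .
\end{gathered}
$$

Then $0\le w_{j,i}\le2^{i+1}\Delta$. The form $b_{j,i}=(w_{j,i-1}-w'_{j,i-1}+\Delta)/2$ equals $w_{j,i}-2^i\Delta$ clipped to $[0,\Delta]$.

Every pattern $(b_{j,i})_i\in\{0,\Delta\}^d$ occurs for some ratio $t_j/\Delta\in[0,2^{d+1}]$. To see this, start from $w_{j,0}=\Delta$ and set $w_{j,i}=2^i\Delta\pm w_{j,i-1}$ with the desired signs.

Give the two literals of variable $(j,i)$ the values $b_{j,i}$ and $\Delta-b_{j,i}$. For each clause $c$, let the gate $Y_c$ be the maximum of $0$ and the values of its scanned literals. The output gate is

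$$
Y=\max\Big(0,\ \max_a\Big[\Delta-2\sum_{c\text{ not satisfied by }a}(\Delta-Y_c)\Big]\Big),
$$

where $a$ ranges over the $4^d$ assignments of the listed variables.

If the formula is satisfiable, then $Y=\Delta$ for suitable ratios $t_j/\Delta$. Conversely, if $Y>0$ for any input, rounding the $b_{j,i}$ at $\Delta/2$ completes some $a$ to a satisfying assignment.

Assign level $i$ to $w_{j,i}$ and $w'_{j,i}$, level $d$ to $p_j$, and level $0$ to the other gates. Under (10), a gate of level $i$ has value at most $A_g-B$, where $A_g=C_12^iB$ for a large enough integer constant $C_1$.

*Part (iii): samples for the gates.* Let $c_{g'g}$ be the largest absolute coefficient of $y_g$ in a form of $g'$. Put $C_2=\lceil1+2e^{\lambda_{\max}}\rceil$ and $\rho=2q+2$. Going backward from the output, define

$$
F_g=1+\sum_{g'>g}c_{g'g}\bar T_{g'},\qquad \bar T_g=2F_g+C_2A_g,\qquad W_g=\lceil2\rho\bar T_g\rceil .
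$$

The output and clause gates have $\bar T=O(B)$, and $\bar T(w'_{j,i})=O(q2^iB)$. Also

$$\bar T(w_{j,i})\le2\bar T(w_{j,i-1})+O(q2^iB).$$

Hence every $\bar T_g$ is $O(dq2^dB)$.

Add to the train set $U^2$ copies of $-2F_gy_g/U^2$ for each $g$, and $W_g$ copies of $(y_g-L_{g,k})/\rho$ for each $g,k$. The coefficients of the $\xi_j$ in the forms $L_{g,k}$ are $O((2^d+q)B/U)$. Once $U\ge2^dB\cdot\text{poly}$, all samples therefore satisfy (A1), and $F_g\le U$.

*Part (iv): the trained model evaluates the circuit.* The function

$$\chi_g(y)=U^2\psi(-2F_gy/U^2)+e^{\lambda_1}y^2$$

has $\chi_g'(0)=F_g$ and $0<\chi_g''\le C_2$. Temporarily replace it by its tangent line for $y>A_g$. The training objective remains convex, differentiable and coercive. At a minimizer, put

$$\nu_{g,k}=\frac{W_g}\rho\,\alpha\Big(\frac{y_g-L_{g,k}}\rho\Big),\qquad T_g=\sum_k\nu_{g,k}.$$

Stationarity in $y_g$ gives

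$$|T_g-\chi_g'(y_g)|\le\sum_{g'>g}c_{g'g}T_{g'} .$$

The modified derivative satisfies $\chi_g'\le F_g+C_2A_g$. Backward induction then gives $T_g\le\bar T_g$. By the choice of $W_g$, every value of $\alpha$ above is at most $1/2$, so $y_g\ge\max_kL_{g,k}\ge0$.

It follows that $\chi_g'(y_g)\ge F_g$ and $T_g\ge1$. Some $\nu_{g,k}$ is thus at least $1/K_g$, and

$$
0\le y_g-\max_kL_{g,k}\le\rho\log(K_gW_g)=O\big(q(d+\log(qB))\big).
$$

These errors add along each folding chain, whose steps are 1-Lipschitz, and the output gate multiplies them by at most $2q$. Choose $B=\text{poly}$, with $B\ge48$, so that every $y_g$ is within $B/8$ of its exact circuit value.

The bounds on $T_g$ also give $|r_j|\le4^d\,\text{poly}/U^2$. Choose $U=2^d\,\text{poly}$ so that (10) holds. Then $y_g<A_g$ for every gate. The minimizer is therefore stationary for the original objective, and equals $X(\lambda)$.

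*Part (v): the reduction.* The train set has $n=4^d\,\text{poly}$ samples, with $p=O(d+q)$ and rational entries of $O(\log n)$ bits. Let the test set consist of $n$ copies of $(Y-\Delta/2)/2$, where $Y$ now denotes the output coordinate.

If the formula is unsatisfiable, the test margin is at most $-B/16$ for every $\lambda\in\mathcal D$, so $f\ge3$.

Suppose it is satisfiable. By (10) and the Poincaré–Miranda theorem, the image of the continuous map $\lambda\mapsto(t_j/\Delta)_j$ contains $[0,2^{d+1}]^s$. Some $\lambda$ therefore has test margin at least $B/16$, so $\min f\le1$.

Given $\hat\lambda$ as in the theorem, one further training distinguishes $f(\hat\lambda)\le2$ from $f(\hat\lambda)\ge3$. The supposed algorithm would decide formulas on $(s+2)d$ variables in time

$$\big(2^{(s+2-2\delta)d}+4^d\big)\,\text{poly},$$

which contradicts SETH. ∎
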